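\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{fullpage}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}

\allowdisplaybreaks

\title{Tie-breaking rules for three or more players}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study contests with multiplicative noise and linear costs in which the judge reports only the set of players who finish within a margin of the best, and the prize must go to one of them. Under a concavity assumption on the noise, total effort vanishes as the margin grows under every tie-breaking rule that never helps a player when a rival joins the tie. This covers all priority orders, all weighted lotteries and all two-player rules. With $n\ge3$ players and an effort exponent $r\in(1/2,1]$, the collapse can be avoided. A rule that decides between two tied players according to which others are tied with them has an equilibrium whose effort stays bounded away from zero. In Tullock contests, with the designer selecting among pure-strategy equilibria, such rules are asymptotically optimal. Maximal effort converges to $r\gamma_nV_1$, where $V_1$ is the highest value, $\gamma_3=1/4$ and $\gamma_n\to1/e$. If instead $r<1/2$, it converges to zero. For Tullock contests with $r=1$, we determine maximal effort within a factor of four for every margin and all values. In particular, three or more identical players can always be induced to spend a quarter of the prize.
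\end{abstract}

\section{Introduction}

A judge often cannot tell the best contestants apart. A jury agrees on a shortlist but not on a ranking, or several entries on a leaderboard are statistically indistinguishable from the top one. If there must be a single winner, the designer needs a tie-breaking rule. The usual choices are a lottery or a fixed order of priority. With three or more players there are other possibilities, because the rule can depend on who is tied. Some football competitions, for example, rank tied teams by the matches among themselves. Which of two teams goes through can then depend on whether a third is level with them. We ask how much effort this freedom is worth. \\

Goel and Goyal \cite{GG} study the two-player problem. In their ratio-form and difference-form contests, effort is maximized by giving every tie to the weaker player, and the rule is irrelevant if the players are identical. They leave contests with more players open. We take up that question in the win-by-a-margin model. Each of $n$ players, with values $V_1\ge\dots\ge V_n$, exerts effort at linear cost. Performance is effort raised to a power $r\le1$, multiplied by noise that satisfies a concavity assumption. Everyone within a factor $k$ of the best performance is tied. The leading case is the Tullock contest with draws of Jia \cite{Jia}. \\

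We find that a third player changes what tie-breaking can do. First, call a rule \emph{regular} if a tied player never gains when a rival joins the tie. Priority orders and weighted lotteries are regular, and so is every two-player rule. We show that total effort goes to zero as $k$ grows, uniformly over regular rules and their equilibria (Theorem \ref{thm:regular}). Favoring weaker players does not prevent this. \\

Second, if $n\ge3$ and $r>1/2$, a rule that is not regular does prevent it (Theorem \ref{thm:pacer}). With three players, the rule resolves a tie between players 1 and 2 for player 1 if player 3 is out of the tie, and almost always for player 2 if player 3 is in it. Player 3 acts as a \emph{pacer}. She has a very small stake, which keeps her near the edge of the tie, and player 1 works hard to leave her behind. In the equilibrium we construct, player 1 works in the limit as hard as she would against a copy of herself before a perfect judge. \\

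Third, we bound what any rule can achieve in Tullock contests, letting the designer select among pure-strategy equilibria. As $k\to\infty$, maximal effort converges to $r\gamma_nV_1$ if $r>1/2$ and to zero if $r<1/2$ (Theorem \ref{thm:limit}). Here $\gamma_3=1/4$ and $\gamma_n\to1/e$, and pacer rules attain the limit. For $r=1$ we also cover every finite margin. Either the two-player solution of \cite{GG} remains optimal, or maximal effort lies between $\frac14\min\{V_1,kV_3\}$ and $\min\{V_1,kV_3\}$ (Theorem \ref{thm:allk}). We also show that with three or more identical players in a Tullock contest, the symmetric equilibrium of the fair lottery can be improved upon at every margin (Proposition \ref{prop:fair}). \\

Winning by a margin goes back to Nalebuff and Stiglitz \cite{NS}, and is studied further in \cite{IK,Jia,GKR}. Vesperoni and Yildizparlak \cite{VY} propose another success function with draws and extend it to draws among subsets of players. Besides \cite{GG}, the work on tie-breaking closest to ours is Szech \cite{Szech} on all-pay auctions with bid caps and Fan, Kuang and Lu \cite{FKL} on tie margins in multi-battle contests. Both have two players. Goel and Hann-Caruthers \cite{GH} let rewards depend on the set of agents who succeed at independent tasks, and show that a combination of priorities and weights is optimal. Such rules are regular. They can fail badly here because one player's presence in the tie carries information about another player's effort. \\

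Our construction borrows two ideas from contract theory. One is the performance standard, whose role in contests is analyzed by Kirkegaard \cite{Kirk} and by Drugov, Ryvkin and Zhang \cite{DRZ}. The other is the budget breaker of Holmstr\"om \cite{Holm}. Our designer has neither instrument, since she observes no absolute performance and cannot withhold the prize. We show when the contestants themselves can be made to fill both roles in equilibrium, and that in Tullock contests nothing does asymptotically better. The paper also relates to work on biased contests. Drugov and Ryvkin \cite{DR} show that bias can be useful even among identical players. In lottery contests, head starts and the usual kind of draw add nothing to optimal multiplicative biases \cite{FW,LWX}. Ties broken by a pacer rule can do strictly better when one player is much stronger than the rest. \\

Section 2 sets out the model. Sections 3 and 4 study regular rules and pacer rules. Section 5 treats optimal rules in Tullock contests. Section 6 discusses equilibrium selection and random tie-breaking, and Section 7 concludes. All proofs are in the appendix.

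\section{Model}

A set $N=\{1,\dots,n\}$ of risk-neutral players compete for a prize, which they value at $V_1\ge\dots\ge V_n>0$. Player $i$ chooses effort $x_i\ge0$ at cost $x_i$. Her \emph{impact} is $y_i=x_i^r$, where $r\in(0,1]$. We describe her performance by a finishing time $T_i=\eta_i/y_i$, with $T_i=\infty$ if $y_i=0$. The following assumption holds throughout.

\begin{assumption}\label{ass:noise}
The shocks $\eta_i$ are independent with a common distribution function $G$ and a finite mean. Their density $g$ is continuous, positive and nonincreasing on $[0,\infty)$.
\end{assumption}

The assumption makes the probability of finishing by any given time concave in one's impact. We write $\omega(u)=ug(u)$. Since $\omega(u)\le G(u)$ and $\omega(u)\le2(G(u)-G(u/2))$, the function $\omega$ is bounded by $1$ and vanishes at infinity.

The judge has a \emph{margin} $k>1$ and reports only the \emph{tied set}
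$$S=\{i\in N: T_i\le k\min_jT_j\},$$
with $S=N$ if nobody exerts effort. A \emph{tie-breaking rule} $q$ assigns to each nonempty $S\subseteq N$ a probability distribution $q(S)$ on $S$. The prize is therefore never withheld, and never goes to a player who was visibly beaten. The designer commits to $q$ before efforts are chosen. Player $i$ wins with probability $P_i=\E[q_i(S)]$ and her payoff is $V_iP_i-x_i$.

In a pure-strategy equilibrium at least two players are active. Indeed, a lone active player would lower her effort, and if nobody were active someone would enter. Equilibrium efforts satisfy the first-order conditions
\begin{equation}\label{foc}
\frac{x_i}{rV_i}=y_i\frac{\partial P_i}{\partial y_i},
\end{equation}
where both sides are zero for an inactive player. Since $x_i\le V_iP_i$, total effort $R=\sum_ix_i$ is at most $V_1$. The designer wishes to maximize $R$. We let $R^*(k)$ be the supremum of $R$ over all rules and all of their pure-strategy equilibria. Limits in $k$ are always taken with the other parameters fixed.

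Our sharpest results are for the following special case.

\begin{assumption}[Tullock contest]\label{ass:tullock}
$G(u)=1-e^{-u}$.
\end{assumption}

In this case, let $p_i=y_i/\sum_jy_j$ and $p_A=\sum_{i\in A}p_i$. Comparing the best time in $A$ with the best time outside $A$ gives
\begin{equation}\label{phi}
\PP(S\subseteq A)=\phi(p_A),\qquad\text{where}\quad\phi(u)=\frac{u}{u+k(1-u)}.
\end{equation}
In particular, player $i$ wins outright with probability $x_i^r/(x_i^r+k\sum_{j\ne i}x_j^r)$. This is the success function of \cite{Jia}, whose two-player case is solved in \cite{GG}.

\section{Regular tie-breaking rules}

Following the terminology of random choice, we call $q$ \emph{regular} if $q_i(S)\ge q_i(S')$ whenever $i\in S\subset S'$. The \emph{fair lottery} $q_i(S)=1/|S|$ is regular. So are weighted lotteries, priority orders and lotteries over priority orders. If $n=2$, every rule is regular.

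We begin with a concavity property that we will use for other rules as well.

\begin{lemma}\label{lem:concave}
Fix a player $i$ and efforts of the others, not all zero. Let $h\ge0$ be a function on sets with $h(S)=0$ if $i\notin S$ and $h(S)\ge h(S')$ if $i\in S\subset S'$. Then $\E[h(S)]$ is a nondecreasing concave function of $y_i$ that vanishes at $y_i=0$. It is strictly concave if $h(\{i\})>0$.
\end{lemma}

Our first theorem shows that no regular rule can make up for a coarse judge.

\begin{theorem}\label{thm:regular}
Consider a contest satisfying Assumption \ref{ass:noise}.
\begin{itemize}
\item Under a regular rule, every Nash equilibrium is in pure strategies.
\item As $k\to\infty$, total effort converges to zero, uniformly over regular rules and their equilibria.
\item If Assumption \ref{ass:tullock} holds and $r=1$, every equilibrium of a regular rule has $R\le\dfrac{4n^2V_1^2}{kV_n}$.
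\end{itemize}
\end{theorem}

A player has two reasons to work: to get into the tie, and to push others out of it. Under a regular rule, what $i$ gains by pushing $j$ out is at most what $j$ gains by getting in. Total incentives are thus at most twice the total incentive to get in. When $k$ is large, that incentive is small for everyone. A player who works hard is almost certain to be tied already. A player who works little must, by her first-order condition, have little incentive of any kind. Since the bound is uniform, it also applies when a regular rule is drawn at random and announced before the contest.

\section{Pacer rules}

To escape Theorem \ref{thm:regular}, a rule must make one player's presence in the tie matter a great deal to somebody else and very little to herself. The prize must then pass to a third player.

Let $n\ge3$ and call $J=\{3,\dots,n\}$ the \emph{pacers}. Let $\cA$ be a family of subsets of $J$ that is closed under taking subsets, with $\emptyset\in\cA$ and $J\notin\cA$. Let $\varepsilon_j\ge0$ for $j\in J$, with $\sum_j\varepsilon_j\le1$. The \emph{pacer rule} $(\cA,\varepsilon)$ gives the prize to each tied pacer $j$ with probability $\varepsilon_j$. It assigns the remaining probability as follows.
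\begin{itemize}
\item If players 1 and 2 are both tied, player 1 wins if $S\cap J\in\cA$ and player 2 wins otherwise.
\item If exactly one of players 1 and 2 is tied, she wins.
\item If neither is tied, the fair lottery is used.
\end{itemize}
Thus player 1 wins when she leaves enough pacers behind. For $\lambda\in(0,\infty)^J$, define
$$\theta=\inf\big\{t:\{j\in J:\eta_j\le\lambda_jt\}\notin\cA\big\}\qquad\text{and}\qquad\Gamma(\cA,\lambda)=\E[\omega(\theta)]>0.$$
If each pacer $j$ has $\lambda_j/k$ times the impact of player 1, and player 1 finishes first, then $S\cap J\in\cA$ exactly when $\eta_1<\theta$. So $\theta$ is a random standard that the pacers set for her.

\begin{theorem}\label{thm:pacer}
Consider a contest satisfying Assumption \ref{ass:noise} with $n\ge3$ and $r>1/2$. Fix $\cA$ and $\lambda$. For all large $k$, there is a pacer rule $(\cA,\varepsilon)$ and a Nash equilibrium of it, in which no player other than player 2 randomizes, such that as $k\to\infty$,
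$$x_1\to r\,\Gamma(\cA,\lambda)\,V_1$$
and all other efforts converge to zero. Under Assumption \ref{ass:tullock}, the equilibrium is in pure strategies.
\end{theorem}

To prove the result, we hold each pacer at an impact of order $1/k$ and choose her stake $\varepsilon_j$ to make this optimal for her. Player 2 wins with substantial probability, but she works very little. She needs only to stay in the tie, and finishing first would push out the pacers on whom her chances depend. Player 1 is left to run against the standard $\theta$.

For example, take $\cA=\{B:3\notin B\}$ and $\lambda_3=1$. Then $\theta=\eta_3$, and the limit is $rV_1\int_0^\infty ug(u)^2\,du$. This is the equilibrium effort of each player in a two-player contest without ties in which both values equal $V_1$. The limit does not depend on the other players' values. By Theorem \ref{thm:regular}, the ratio of effort under this rule to effort under the best regular rule grows without bound.

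\section{Optimal rules in Tullock contests}

We now impose Assumption \ref{ass:tullock} and consider all tie-breaking rules. For $n\ge3$, let
$$\gamma_n=\sup_{\cA,\lambda}\Gamma(\cA,\lambda)=\sup_{\cA,\lambda}\E[\theta e^{-\theta}].$$
This constant depends only on the number of pacers, $n-2$.

\begin{theorem}\label{thm:limit}
Consider a contest satisfying Assumption \ref{ass:tullock} with $n\ge3$.
\begin{itemize}
\item If $r>1/2$, then $\lim_{k\to\infty}R^*(k)=r\gamma_nV_1$, and a sequence of pacer rules attains this limit.
\item If $r<1/2$, then $\lim_{k\to\infty}R^*(k)=0$.
\end{itemize}
The sequence $\gamma_n$ is nondecreasing, with $\gamma_3=1/4$, $\gamma_4>0.29$ and $\lim_n\gamma_n=1/e$.
\end{theorem}

The proof shows that the roles in a pacer rule are forced. In any sequence of pure-strategy equilibria whose effort does not vanish, someone must work hard. Someone else must be almost certainly tied, exert almost no effort, and yet win with probability bounded away from zero. Every player whose presence in the tie remains uncertain must almost never win. This leaves at most $n-2$ players to set the standard.

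The threshold $r=1/2$ has a simple source. An impact of order $1/k$ costs a pacer an amount of order $k^{-1/r}$. It also lets her win outright with probability of order $k^{-2}$, and no tie-breaking rule can take that away. If $r<1/2$, this chance alone makes her work too hard to be a pacer. \\

Theorem \ref{thm:limit} implies that a designer may prefer a coarse judge to the usual instruments of favoritism. Let $r=1$, and consider any lottery contest with biases, head starts and draws, so that $P_i=(w_ix_i+d_i)/(d_0+\sum_j(w_jx_j+d_j))$ with nonnegative parameters. The first-order conditions give $x_i\le V_iP_i(1-P_i)$. Hence
$$R\le(1-P_1)(V_1P_1+V_2)\le\frac{(V_1+V_2)^2}{4V_1}.$$
A pacer rule with a large margin does strictly better whenever $(1+V_2/V_1)^2<4\gamma_n$. This holds, for instance, if $V_2\le V_1/5$ and $n$ is large. \\

We turn to finite margins, with $r=1$. Goel and Goyal \cite{GG} show that if players 1 and 2 compete alone, every rule has a unique pure-strategy equilibrium. Total effort is largest when all ties go to player 2, and it then equals
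$$R_2(k)=\frac{kV_1V_2(V_1+V_2)}{(V_1+kV_2)^2}.$$

\begin{theorem}\label{thm:allk}
Consider a contest satisfying Assumption \ref{ass:tullock} with $n\ge3$ and $r=1$. Let $M=\min\{V_1,kV_3\}$. For every $k>1$,
\begin{itemize}
\item if $R_2(k)\ge M$, then $R^*(k)=R_2(k)$;
\item if $R_2(k)<M$, then $M/4\le R^*(k)\le M$.
\end{itemize}
In particular, $R^*(k)\ge V_1/4$ whenever $kV_3\ge V_1$. For $n=3$, the constant $1/4$ cannot be increased.
\end{theorem}

In the first case, the other players are too weak to be useful, and it is optimal to give ties to player 2. In the second case, we use one of two rules. If $k\le5$ or $(k-2)V_3\le V_1$, it is enough to give player 3 the top priority and player 1 the next. Otherwise top priority can make player 3 work too hard to be a good pacer. We then reduce her stake in two stages, first handing her ties with player 2 to player 2, and then handing her two-way tie with player 1 to player 1. The proof locates an equilibrium with $R>V_1/4$ along this path.

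To illustrate, take three identical players with value $V$. By \eqref{foc} and \eqref{phi}, total effort in the symmetric equilibrium of the fair lottery is $3kV\big((2k+1)^{-2}+(k+2)^{-2}\big)$. This is below $V/4$ for $k\ge12$ and is about $0.036V$ at $k=100$. A suitable rule secures at least $V/4$ at every margin.

\section{Discussion}

This section examines two further issues in Tullock contests: the role of equilibrium selection, and the timing of a tie-breaking lottery.

\subsection{Equilibrium selection}

The definition of $R^*(k)$ lets the designer choose the equilibrium. With three players and $r=1$, her choice among pure-strategy equilibria does not matter in the limit. Here $\cA=\{\emptyset\}$, so a pacer rule is described by the single number $\varepsilon=\varepsilon_3$.

\begin{proposition}\label{prop:select}
Consider a contest satisfying Assumption \ref{ass:tullock} with $n=3$ and $r=1$. Under any sequence of pacer rules with $k\varepsilon\to V_1/V_3$, total effort converges to $V_1/4$ along every sequence of pure-strategy equilibria. The rules constructed in Theorem \ref{thm:pacer} for $\lambda_3=1$ form such a sequence.
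\end{proposition}

The pacer's stake $\varepsilon V_3$ should thus be about $V_1/k$. The margin handicaps player 1 by a factor $k$ in her race against the pacer, and this stake makes the race even. Leveling the field remains the right idea, but it applies to a race against a player who almost never gets the prize.

\subsection{Random tie-breaking rules}

With two identical players in a ratio-form contest, \cite{GG} find that it makes no difference whether a coin is tossed before or after the contest. With more players, the fair lottery amounts to drawing a priority order uniformly and keeping it secret. It can be improved upon even without leaving the class of regular rules.

\begin{proposition}\label{prop:fair}
Consider a contest satisfying Assumption \ref{ass:tullock} with $n\ge3$ identical players, any $r\in(0,1]$ and any $k>1$. There is a lottery over priority orders, treating players $2,\dots,n$ alike, that has an equilibrium with strictly more total effort than the symmetric equilibrium of the fair lottery.
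\end{proposition}

The rule favors player 1 when everyone is tied. At equal efforts this has no effect, for the same reason as in \cite{GG}. We then adjust her chances in two-way ties so that she works slightly less than the others, at which point favoring her in the full tie yields a first-order gain. With two players there is no second kind of tie to adjust. If the labels are assigned uniformly at random and only the identity of player 1 is announced, the priority order is uniform ex ante. Partial disclosure of a fair draw therefore improves on the symmetric equilibrium under secrecy.

\section{Conclusion}

In the contests we study, a coarse judge destroys incentives under every regular tie-breaking rule, and hence under every two-player rule. With a third player and $r>1/2$, the designer can use the composition of the tie to hold the strongest player to a standard. In Tullock contests this is asymptotically the best she can do in pure strategies. For $r=1$, we have also determined her maximal effort within a factor of four at every margin.

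Some questions remain. We have not found the exact optimum at finite margins outside the first case of Theorem \ref{thm:allk}, a closed form for $\gamma_n$ when $n\ge4$, or the limit at $r=1/2$. The upper bounds in Theorems \ref{thm:limit} and \ref{thm:allk} do not cover mixed-strategy equilibria.

\appendix

\section{Proofs for Section 3}

Write $T_{-i}=\min_{l\ne i}T_l$ and $L_i=\{i\}\cup\{l\ne i:T_l\le kT_{-i}\}$.

\begin{proof}[Proof of Lemma \ref{lem:concave}]
Condition on the other players' times and let $T_i$ fall from infinity. Player $i$ enters the tie at $T_i=kT_{-i}$, where $S=L_i$. After that, each other $j\in L_i$ leaves the tie as $T_i$ passes $T_j/k$. So $h(S)$ is a step function of $T_i$ with at most $n$ jumps, and averaging gives
$$\E[h(S)]=\int G(y_it)\,d\nu(t),$$
where $\nu$ is the expected measure of the jumps and does not depend on $y_i$. This formula holds, with a signed $\nu$, for any $h$ that vanishes on sets not containing $i$. It shows in particular that $P_i$ is differentiable in $y_i$ under every rule.

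Under the hypothesis of the lemma, $\nu$ is nonnegative with mass $h(\{i\})$. The first claim follows because $G$ is increasing and concave with $G(0)=0$.

Multiplying the other players' times by a constant rescales the locations of the jumps and preserves their sizes. Since $g>0$, it also preserves null events. So if $\nu\ne0$, it charges every interval. For $y<y'$, there is an interval of $t$ on which $g(yt)>g(y't)$, as otherwise the monotone function $g$ would be constant. Hence the derivative $\int tg(y_it)\,d\nu(t)$ is strictly decreasing.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:regular}]
Suppose some rival of $i$ is active with positive probability. By Lemma \ref{lem:concave}, $i$'s expected payoff is strictly concave in $y_i$, since the event that all rivals are inactive adds only a constant and a downward jump at $y_i=0$. So she has at most one best response. If all rivals are surely inactive, no positive effort is a best response. Hence every equilibrium is pure.

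Fix an equilibrium. For $i\ne j$ and a function $h$ on sets, define
$$\langle h\rangle_{ij}=\int_0^\infty\omega(y_it)\,\omega(ky_jt)\,\E\big[h(S_t)\,\one\{T_l>t\text{ for all }l\ne i,j\}\big]\frac{dt}{t},$$
where $S_t=\{i,j\}\cup\{l\ne i,j:T_l\le kt\}$. This weighs the configurations in which $i$ is first and $j$ is on the edge of the tie. We differentiate the jumps described in the previous proof. The jump at which $i$ enters contributes to $y_i\,\partial P_i/\partial y_i$ the amount
$$K_i=\E\big[q_i(L_i)\,\omega(ky_iT_{-i})\big]=\sum_{j\ne i}\langle q_i\rangle_{ji}.$$
The second equality conditions on the fastest rival $j$ and on her time $t$, which has density $\omega(y_jt)/t$. For the jump at which $j$ leaves, we condition on $T_j=kt$. Then \eqref{foc} becomes
$$\frac{x_i}{rV_i}=K_i+\sum_{j\ne i}\big\langle q_i(S\setminus\{j\})-q_i(S)\big\rangle_{ij}.$$
By regularity, the differences $q_l(S\setminus\{j\})-q_l(S)$ for $l\in S\setminus\{j\}$ are nonnegative. They sum to $q_j(S)$. So the $j$th term of the sum lies between $0$ and $\langle q_j\rangle_{ij}$, and we obtain
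\begin{equation}\label{twice}
K_i\le\min\Big\{\frac{x_i}{rV_n},\ \E[\omega(ky_iT_{-i})]\Big\}\qquad\text{and}\qquad\frac{R}{rV_1}\le2\sum_iK_i.
\end{equation}

Fix $\delta>0$. If $x_i\le\delta$, then $K_i\le\delta/(rV_n)$. If $x_i>\delta$, then $ky_iT_{-i}\ge u_k:=k(\delta/V_1)^r\min_l\eta_l$, so $K_i\le\E[\sup_{u\ge u_k}\omega(u)]$. This bound tends to zero by dominated convergence, and it depends on neither the rule nor the equilibrium. As $\delta$ is arbitrary, the second claim follows.

Under Assumption \ref{ass:tullock} with $r=1$, an active player has
$$\E[\omega(kx_iT_{-i})]=\frac{kx_i(R-x_i)}{(kx_i+R-x_i)^2}\le\frac{R}{kx_i}.$$
Multiplying the two bounds on $K_i$ in \eqref{twice} gives $K_i^2\le R/(kV_n)$. Thus $R/V_1\le2n\sqrt{R/(kV_n)}$, which is the third claim.
\end{proof}

\section{Proofs for Section 4}

\begin{proof}[Proof of Theorem \ref{thm:pacer}]
We use impacts as strategies, so the cost of $y$ is the convex function $y^{1/r}$. Let $y^*=(r\Gamma(\cA,\lambda)V_1)^r$, and fix $y_j=\lambda_jy^*/k$ for $j\in J$. Under a pacer rule, $q_1$ and each $q_j$ with $j\in J$ satisfy the hypothesis of Lemma \ref{lem:concave}. So every player except player 2 has a concave payoff.

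\emph{Step 1: a fixed point.} Let $y_1\in I=[y^*/2,2y^*]$, let $\sigma$ be a mixed strategy of player 2 on $[0,V_2^r]$, and let $\varepsilon\in[0,k^{-1/2}]^J$. Larger impacts give player 2 a negative payoff, so she is not constrained. For $j\in J$, put
$$D_j=V_jy_j\frac{\partial P_j}{\partial y_j}-\frac1ry_j^{1/r},$$
where $P_j$ is averaged over $\sigma$. Consider the game in which players 1 and 2 choose $y_1$ and $\sigma$ to maximize their payoffs, and for each $j\in J$ an auxiliary player chooses $\varepsilon_j$ to maximize $-|D_j|$. The strategy sets are compact and convex, with the weak topology for $\sigma$. All objectives are continuous. Each is concave in its own variable, since $D_j$ is affine in $\varepsilon_j$. By Glicksberg's fixed point theorem \cite{Glick}, this game has an equilibrium. Fix one for each large $k$.

\emph{Step 2: the pacers.} Write $P_j=\varepsilon_j\PP(j\in S)+Q_j$, where $Q_j$ is the probability that $j$ wins through the fair lottery. Lemma \ref{lem:concave} applies to $Q_j$, so
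$$0\le y_j\frac{\partial Q_j}{\partial y_j}\le Q_j\le\PP(S\subseteq J)\le\sum_{l\in J}\PP(kT_l<T_1)\le\sum_{l\in J}\frac{g(0)\,y_l\,\E[\eta_1]}{ky_1}=O(k^{-2}).$$
Also, $y_j\,\partial\PP(j\in S)/\partial y_j=\E[\omega(\lambda_jy^*T_{-j})]$ is bounded away from zero. Indeed, when all shocks lie in $[1,2]$, the time $T_{-j}$ lies in a fixed compact subset of $(0,\infty)$. Finally, $y_j^{1/r}$ is a constant multiple of $k^{-1/r}$, and $1\le1/r<2$. So for large $k$ we have $D_j<0$ at $\varepsilon_j=0$ and $D_j>0$ at $\varepsilon_j=k^{-1/2}$. Hence $D_j=0$ at the fixed point, and by concavity $y_j$ is a best response.

\emph{Step 3: player 2.} Take a subsequence along which $y_1\to\bar y$. Suppose player 2 uses impacts $z_k\to z$ with $kz_k\to\zeta\in[0,\infty]$. Almost surely, the best time converges to $\bar T=\min\{\eta_1/\bar y,\eta_2/z\}$ and player 1 is eventually tied. Pacer $j$ is tied exactly when $\eta_j\le\lambda_jy^*\min_lT_l$. Since $\varepsilon\to0$, the payoff of player 2 converges to
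$$V_2\,\PP(\theta<y^*\bar T,\ \eta_2<\zeta\bar T)-z^{1/r}.$$
This is at most $V_2\,\PP(\theta<y^*\eta_1/\bar y)$, with equality only if $z=0$ and $\zeta=\infty$. The choice $z_k=k^{-1/2}$ gives equality. Therefore every sequence of best responses satisfies $z_k\to0$ and $kz_k\to\infty$. In particular, these limits hold uniformly over the support of $\sigma$.

\emph{Step 4: player 1.} By Step 3, her payoff from any fixed impact $y>0$ converges to $V_1\E[G(y\theta/y^*)]-y^{1/r}$. The variable $\theta$ lies between the least and the greatest of the $\eta_j/\lambda_j$, so it charges every interval. As in Lemma \ref{lem:concave}, the limit payoff is then strictly concave. Its derivative at $y^*$ is $(V_1\Gamma(\cA,\lambda)-(y^*)^{1/r}/r)/y^*=0$. So for each small $\delta>0$ and all large $k$, player 1 strictly prefers $y^*$ to $y^*\pm\delta$. By concavity, the constraint $y_1\in I$ does not bind and $y_1\to y^*$. We have thus found an equilibrium of the contest with the stated limits.

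\emph{Step 5: pure strategies under Assumption \ref{ass:tullock}.} Let $T=T_{-2}$ and $\rho=q_2(L_2)$, and let $\rho_t$ be the value of $q_2(S)$ when $T_2=t$. Then $\rho_t=\rho$ for $t\in[T,kT]$ and $\rho_t=0$ for $t>kT$. So at impact $z$, player 2 wins with probability $H_1(z)-H_2(z)$, where
$$H_1(z)=\E\big[\rho(1-e^{-zkT})\big],\qquad H_2(z)=\int_0^\infty ze^{-zt}\,\ell_k(t)\,dt,\qquad\ell_k(t)=\E\big[(\rho-\rho_t)\one\{T>t\}\big].$$
Since $|\ell_k(t)|\le e^{-y^*t/2}$, there is a constant $C$, independent of $k$, with $|H_2''|\le C$ on $[0,V_2^r]$. Moreover, $\ell_k(t)\to\PP(y^*t<\theta<\eta_1)>0$. By dominated convergence, $H_2'(z_k)$ converges to a positive constant whenever $z_k\to0$.

Suppose that, for infinitely many $k$, player 2 has two best responses $z<z'$. By Step 3, $z'\to0$. The first-order condition at $z'$ then gives $H_1'(z')\ge H_2'(z')\ge c$ for some $c>0$ independent of $k$. For $w\in[z,z']$ and any constant $\Lambda>0$,
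$$-H_1''(w)\ge\E\big[\rho\,(kT)^2e^{-z'kT}\big]\ge\Lambda\big(H_1'(z')-\Lambda\,\PP(kT\le\Lambda)\big).$$
Take $\Lambda>2C/c$. Since $\PP(kT\le\Lambda)\to0$, the right side exceeds $C$ for large $k$. The payoff of player 2 is then strictly concave on $[z,z']$, so both endpoints cannot be maximizers. Hence $\sigma$ is a point mass for all large $k$.
\end{proof}

\section{Proofs for Section 5}

We first record a consequence of Assumption \ref{ass:tullock}. Let $F$ be the first player to finish, and let $\tau=T_F\sum_jy_j$. Then $\PP(F=i)=p_i$ and $\eta_F=p_F\tau$. By memorylessness, $\eta_j=p_j\tau+\eta_j'$ for $j\ne F$, where $\tau,\eta_1',\dots,\eta_n'$ are standard exponential variables, independent of each other and of $F$. The tied set is
$$S=\{F\}\cup\{j:\eta_j'\le(k-1)p_j\tau\}.$$
Let $\chi(u)=\E[1-\eta_j'\mid\eta_j'\le u]=u/(e^u-1)$, with $\chi(0)=1$. This function is positive, decreasing and convex. For any $h$ that vanishes on sets not containing $i$, differentiating the density of $T_i$ gives
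\begin{equation}\label{score}
y_i\frac{\partial\E[h(S)]}{\partial y_i}=\E[h(S)(1-\eta_i)]=\E\Big[h(S)\big(\one\{F=i\}+\one\{F\ne i\}\chi((k-1)p_i\tau)-p_i\tau\big)\Big].
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
\emph{Step 1: the constants.} The family $\cA$ can ignore an extra pacer, so $\gamma_n$ is nondecreasing. Since $\theta e^{-\theta}\le1/e$, we have $\gamma_n\le1/e$. Let $\psi(u)=u/(1+u)^2$. For $n=3$, $\theta$ is exponential with rate $\lambda_3$ and $\Gamma=\psi(\lambda_3)$, so $\gamma_3=1/4$. For $n=4$, let $\cA$ contain all proper subsets of $J$ and let $\lambda_3=\lambda_4=3/2$. Then $\Gamma=2\psi(3/2)-\psi(3)=0.2925$. For general $n$, take $\cA=\{B:|B|<(n-2)/2\}$ and $\lambda_j=\log2$. Then $\theta$ is a sample median that converges to $1$, so $\gamma_n\to1/e$.

For $r>1/2$, Theorem \ref{thm:pacer} and a diagonal argument give pacer rules with pure-strategy equilibria whose effort converges to $r\gamma_nV_1$. It remains to prove the upper bounds.

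\emph{Step 2: the roles are forced.} Take rules and pure-strategy equilibria with $k\to\infty$ and $R\to\bar R>0$. Along a subsequence, $q\to\bar q$, $x\to\bar x$, $p\to\bar p$ and $(k-1)p_i\to\lambda_i\in[0,\infty]$. Note that $\bar p_i>0$ if and only if $\bar x_i>0$, and then $\lambda_i=\infty$. The tied set converges to $\bar S=\{j:\eta_j'\le\lambda_j\tau\}$, and $(\tau,\bar S)$ is independent of the first finisher. Put
$$c_i=\E[\bar q_i(\bar S)(1-\tau)],\qquad\text{so that}\quad\sum_ic_i=0.$$
We pass to the limit in \eqref{foc} and \eqref{score} by dominated convergence.
\begin{itemize}
\item If $\lambda_i=\infty$, we get $\bar x_i=rV_i\bar p_ic_i$.
\item If $\lambda_i<\infty$, we get $0=\E[\bar q_i(\bar S)\chi(\lambda_i\tau)]$. So $\bar q_i(\bar S)=0$ almost surely, and $c_i=0$.
\end{itemize}
Some player has $\bar x_i>0$ and hence $c_i>0$. Another player must then have $c_i<0$. Both have $\lambda_i=\infty$. Therefore $\bar J=\{j:0<\lambda_j<\infty\}$ has at most $n-2$ members. It is not empty, as otherwise $\bar S$ would be constant and every $c_i$ would vanish.

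\emph{Step 3: the bound.} The set $\bar S$ is determined by $\bar S\cap\bar J$. Let
$$\cA=\{B\subseteq\bar J:\E[\tau\mid\bar S\cap\bar J=B]<1\}.$$
Then $c_i\le\E[(1-\tau)\one\{\bar S\cap\bar J\in\cA\}]$ for every $i$. Adding $j$ to $B$ multiplies the conditional density of $\tau$ by a multiple of the increasing function $e^{\lambda_j\tau}-1$, which raises its mean. So $\cA$ is closed under taking subsets. Since some $c_i$ is positive, $\cA$ is neither empty nor the family of all subsets. Hence $\emptyset\in\cA$ and $\bar J\notin\cA$.

Define $\theta$ from $\cA$, $\lambda$ and the variables $\eta_j'$. Then $\bar S\cap\bar J\in\cA$ exactly when $\tau<\theta$, and $\int_0^\theta(1-t)e^{-t}dt=\theta e^{-\theta}$. It follows that $c_i\le\gamma_{|\bar J|+2}\le\gamma_n$, and
$$\bar R=\sum_irV_i\bar p_ic_i\le r\gamma_nV_1.$$

\emph{Step 4: the case $r<1/2$.} Take $j\in\bar J$ and a set $A\ni j$ with $\PP(S=A)>0$. Given $S=A$, the density of $\tau$ is proportional to
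$$e^{-\tau}\sum_{i\in A}p_i\prod_{l\in A\setminus\{i\}}\big(1-e^{-(k-1)p_l\tau}\big)\prod_{l\notin A}e^{-(k-1)p_l\tau}.$$
Its ratio to $\tau^{n-1}e^{-\tau}$ is nonincreasing, so $\E[\tau\mid S=A]\le n$. By \eqref{score} and Jensen's inequality,
$$y_j\frac{\partial\PP(S=A)}{\partial y_j}\ge\PP(S=A)\big(\chi(n(k-1)p_j)-np_j\big).$$
The last factor converges to $\chi(n\lambda_j)>0$. So for large $k$, every set contributes a nonnegative amount to the right side of \eqref{foc} for player $j$. Keeping only $A=\{j\}$ and using $\phi'\ge1/k$,
$$\frac{x_j}{rV_j}\ge p_j(1-p_j)\phi'(p_j)\ge\frac{p_j(1-p_j)}{k}=\frac{\lambda_j+o(1)}{k^2}.$$
But $x_j=(p_j\sum_ly_l)^{1/r}=O(k^{-1/r})$, which is a contradiction if $r<1/2$. So in that case no sequence of pure-strategy equilibria has $\bar R>0$.
\end{proof}

For the next two proofs, let $r=1$ and $m_i=R\,\partial P_i/\partial x_i$. By \eqref{phi} and inclusion--exclusion, $P_i$ is a linear combination of the $\phi(p_A)$, and
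$$R\,\frac{\partial\phi(p_A)}{\partial x_i}=(\one\{i\in A\}-p_A)\,\phi'(p_A).$$
So $m_i$ is a continuous function of $p$. The first-order conditions are $V_im_i\le R$, with equality if $p_i>0$. The function $\phi'$ is increasing, and we write
$$f(u)=\phi'(1-u)=\frac{k}{(1+(k-1)u)^2}.$$
We will use two elementary facts:
\begin{align}
(1-2u)\phi'(u)&\le1/k&&\text{for }u\in[0,1],\label{f1}\\
uf(u)&\ge vf(v)&&\text{if }u\le v\text{ and }(k-1)^2uv\ge1.\label{f2}
\end{align}
The first holds because $k^2(1-2u)\le k^2(1-u)^2\le(k-(k-1)u)^2$. The second holds because $uf(u)-vf(v)$ has the sign of $(v-u)((k-1)^2uv-1)$.

We also need a family of three-player rules, indexed by $0\le\alpha\le\beta\le1$. The tie $\{1,2\}$ goes to player 1. The tie $\{1,3\}$ goes to player 1 with probability $\alpha$. The ties $\{2,3\}$ and $\{1,2,3\}$ go to player 2 with probability $\beta$. Player 3 receives the rest. Write $(a,s,b)=(p_1,p_2,p_3)$. By \eqref{phi},
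\begin{align*}
P_1&=\phi(1-b)-\phi(s)+\alpha\big[\phi(1-s)-\phi(a)-\phi(b)\big],\\
P_2&=\phi(s)+\beta\big[1-\phi(1-b)-\phi(1-s)+\phi(a)\big],
\end{align*}
and $P_3=1-P_1-P_2$. Differentiating, and using $\phi'(a)=f(b+s)$,
\begin{equation}\label{marg}
\begin{aligned}
m_1&=bf(b)+s\phi'(s)+\alpha\big[sf(s)-(b+s)f(b+s)+b\phi'(b)\big],\\
m_2&=(1-s)\phi'(s)+\beta\big[(1-s)f(s)-af(b+s)-bf(b)\big],\\
m_3&=(1-\beta)(1-b)f(b)+(\beta-\alpha)\big[sf(s)+af(b+s)\big]+\alpha(1-b)\phi'(b).
\end{aligned}
\end{equation}
Since $\alpha\le\beta$, Lemma \ref{lem:concave} shows that players 1 and 3 have concave payoffs.

\begin{proof}[Proof of Theorem \ref{thm:allk}]
\emph{Upper bound.} If only players 1 and 2 are active, they play an equilibrium of the two-player contest, so $R\le R_2(k)$ by \cite{GG}. If some $j\ge3$ is active, then \eqref{foc} and \eqref{score} give $x_j/V_j\le\PP(j\in S)\le kx_j/R$, so $R\le kV_3$. Since also $R\le V_1$, we have $R^*(k)\le\max\{R_2(k),M\}$.

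Suppose $R_2(k)\ge M$. As $R_2(k)\le(V_1+V_2)/4<V_1$, this means $R_2(k)\ge kV_3$. Give top priority to player 2 and the next to player 1, and let them play their two-player equilibrium. A player $j\ge3$ who enters with effort $z>0$ earns $V_jz/(z+kR_2(k))-z<0$. So this is an equilibrium, and $R^*(k)=R_2(k)$.

Sharpness for $n=3$ follows from Theorem \ref{thm:limit}. It remains to find an equilibrium with $R\ge M/4$. Let $v=V_3/V_1$.

\medskip
\emph{Case 1: $k\le5$ or $(k-2)v\le1$.} Use a priority order with player 3 first and player 1 second. Then $m_3=(1-p_3)f(p_3)$ and $m_1\ge p_3f(p_3)$. By Kakutani's theorem, there is a vector of shares $p$ supported on the maximizers of $V_im_i(p)$. Let $R>0$ be the maximum. At least two shares are positive, because $p_i=1$ implies $m_i=0$. By Lemma \ref{lem:concave}, $x=Rp$ is an equilibrium.

Either $p_3=0$ or $V_3(1-p_3)\ge V_1p_3$. In both cases $p_3\le v/(1+v)$. Since $(1-u)f(u)$ is decreasing,
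$$R\ge V_3m_3\ge\frac{kV_3(1+v)}{(1+kv)^2}.$$
If $kv\le1$, this is at least $kV_3/4$. If $kv>1$, it is at least $V_1/4$ exactly when $4kv^2\ge(kv-1)^2$, that is, when $(k-2\sqrt k)v\le1$. This inequality holds throughout Case 1.

\medskip
\emph{Case 2: $k>5$ and $(k-2)v>1$.} Apply the rule $(\alpha,\beta)$ to $S\cap\{1,2,3\}$ whenever this set is nonempty, and let the players $j\ge4$ be inactive. Fix $b=1/(k-1)$ and put
$$\mu=bf(b)=\frac{k}{4(k-1)}>\frac14>\frac1k.$$
For $(s,t)\in[0,1/3]\times[0,2]$, let $\beta=\min\{t,1\}$, $\alpha=\max\{t-1,0\}$ and $a=1-b-s$. Note that $a>1/3>b$. Let $\Delta_i=V_im_i-V_1m_1$ for $i=2,3$. By Brouwer's theorem, the map that sends $(s,t)$ to the projection of $(s+\Delta_2,t+\Delta_3)$ on the rectangle has a fixed point. There,
$$s>0\Rightarrow\Delta_2\ge0,\qquad s<\tfrac13\Rightarrow\Delta_2\le0,\qquad t>0\Rightarrow\Delta_3\ge0,\qquad t<2\Rightarrow\Delta_3\le0.$$
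We establish four properties of this point.

(i) $s<1/3$, and hence $\Delta_2\le0$. Suppose $s=1/3$. By \eqref{f2}, $m_1\ge\mu+s\phi'(s)>0$. Therefore
$$m_2-m_1\le\tfrac13\phi'(\tfrac13)-\mu+\beta\big[\tfrac23f(\tfrac13)-a\phi'(a)-\mu\big].$$
The right side is affine in $\beta$. At $\beta=0$ it is negative by \eqref{f1}. At $\beta=1$, since $a>1/3$, it is at most $\frac{6k}{(k+2)^2}-\frac{k}{2(k-1)}$, which is negative because $(k-4)^2>0$. As $V_2\le V_1$, we get $\Delta_2<0$, a contradiction.

(ii) $t>0$, and hence $\Delta_3\ge0$. Suppose $t=0$. Then $m_1>0$ and $m_2-m_1=(1-2s)\phi'(s)-\mu<0$ by \eqref{f1}. So $\Delta_2<0$ and $s=0$. But then $\Delta_3=\mu((k-2)V_3-V_1)>0$, a contradiction.

(iii) $m_1\ge\mu$. This is clear if $\alpha=0$, so let $\alpha>0$ and $\beta=1$. We have $V_2m_2\le V_3m_3$ by (i) and (ii). Since $m_3\ge0$ and $V_2\ge V_3$, it follows that $m_2\le m_3$. Also $\phi'(b)\le f(b+s)\le f(s)$ and $s+a=1-b$, so $m_3\le sf(s)+af(b+s)$. Combining these with \eqref{marg},
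\begin{equation}\label{key}
(1-2s)f(s)-2af(b+s)\le\mu.
\end{equation}
Suppose $s\le2b/3$. Then $f(s)\ge9k/25$ and $f(b+s)\le(5/8)^2f(s)\le\frac25f(s)$. The left side of \eqref{key} is then at least
$$f(s)\Big(1-2s-\tfrac45(1-b-s)\Big)=\frac{f(s)(1+4b-6s)}{5}\ge\frac{9k}{125}>\frac{k}{16}>\mu,$$
a contradiction. So $s>2b/3$ and $(k-1)^2s(b+s)>10/9$. By \eqref{f2}, the bracket in $m_1$ is nonnegative, and $m_1\ge\mu$.

(iv) $t<2$, and hence $\Delta_3=0$. If $t=2$, then $m_3=k(k-2)/(k-1)^3$, which is less than $\mu$ because $(k-3)^2>0$. By (iii), $\Delta_3<0$, contradicting (ii).

\medskip
Now set $R=V_1m_1>V_1/4$ and $(x_1,x_2,x_3)=R\,(a,s,b)$. The first-order conditions of players 1, 2 and 3 hold. Players 1 and 3 are best responding by concavity. A player $j\ge4$ who enters with effort $z>0$ earns $V_jz/(z+kR)-z<0$.

It remains to check player 2. Let $W=x_1+x_3$. Since $k^2\ge6(k-1)$ for $k>5$, we have $W\ge\frac23V_1\mu\ge V_2/k$. Viewing $P_2$ as a function of her effort $z$, we compute
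\begin{align*}
(W+kz)^2\Big(P_2'(z)-\frac1{V_2}\Big)={}&\beta kW-\beta kx_3\Big(\frac{W+kz}{x_1+kx_3+z}\Big)^2-\beta kx_1\Big(\frac{W+kz}{x_1+kx_3+kz}\Big)^2\\
&-(W+kz)^2\Big(\frac1{V_2}-\frac{kW}{(z+kW)^2}\Big).
\end{align*}
Both ratios increase with $z$, because $x_1+kx_3\ge W$. The last factor is strictly increasing, and it is nonnegative because $kW\ge V_2$. So the right side is strictly decreasing in $z$. The payoff of player 2 is therefore single-peaked, and her first-order condition is sufficient. This gives an equilibrium with $R>V_1/4\ge M/4$.
\end{proof}

\section{Proofs for Section 6}

\begin{proof}[Proof of Proposition \ref{prop:select}]
The pacer rule is the rule $\alpha=\beta=1-\varepsilon$, so \eqref{marg} applies. Take a sequence of pure-strategy equilibria, and a subsequence along which $kb\to\lambda$ and $ks\to\zeta$ in $[0,\infty]$. If $\lambda\le1$, then
$$R\ge V_3m_3\ge V_3\varepsilon(1-b)f(b)\to\frac{V_1}{(1+\lambda)^2}\ge\frac{V_1}4,$$
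and Theorem \ref{thm:limit} gives $R\to V_1/4$. We now rule out $\lambda>1$.

Suppose $\lambda>1$. If $\zeta<\infty$, then $\liminf m_2/k\ge(1+\zeta)^{-2}-(1+\zeta+\lambda)^{-2}>0$, since $bf(b)$ is bounded. This contradicts $V_2m_2\le R\le V_1$. So $\zeta=\infty$, and \eqref{f2} gives $m_1\ge bf(b)+(1-\varepsilon)b\phi'(b)$ for large $k$. Player 3 is active, so $R=V_3m_3$ and
$$m_1-\frac R{V_1}\ge\Big(b-\frac{\varepsilon V_3}{V_1}\Big)f(b)-(1-\varepsilon)(1-2b)\phi'(b).$$
The first term equals $(1-1/\lambda+o(1))\,bf(b)>0$. If $b\ge1/2$, the right side is therefore positive. If $b<1/2$, the subtracted term is at most $1/k$ by \eqref{f1}. The first term then has a positive limit if $\lambda<\infty$, and equals $(1+o(1))/(kb)\ge(2+o(1))/k$ if $\lambda=\infty$. In all cases $V_1m_1>R$ for large $k$, which violates the first-order condition of player 1.

For the last claim, take $\lambda_3=1$ in the proof of Theorem \ref{thm:pacer}, so that $y^*=V_1/4$. The condition $D_3=0$ reads $V_3\,\varepsilon\,\E[\omega(y^*T_{-3})]+O(k^{-2})=V_1/(4k)$. Since $\E[\omega(y^*T_{-3})]\to\E[\omega(\eta_1)]=1/4$, we get $k\varepsilon\to V_1/V_3$.
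\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:fair}]
Modify the fair lottery in two ways. Let $q_1(N)=1/n+\delta$, with the others sharing the rest equally. Let $q_1(\{1,j\})=1/2+t$ for each $j\ne1$. By Falmagne's theorem \cite{Fal}, a rule is a lottery over priority orders if and only if
$$\sum_{S'\supseteq S}(-1)^{|S'|-|S|}q_i(S')\ge0\quad\text{whenever }i\in S.$$
For the fair lottery these sums equal $(|S|-1)!\,(n-|S|)!/n!>0$. So for a fixed small $\delta>0$ and all small $|t|$, the modified rule is such a lottery. It is therefore regular, and first-order conditions are sufficient by Lemma \ref{lem:concave}.

Write $\partial_i=y_i\,\partial/\partial y_i$ and $\pi_A=\PP(S=A)$. Let players $2,\dots,n$ have a common impact, and let player 1 have $e^u$ times that impact. Then $I_i=\partial_iP_i$ is a smooth function of $(u,t)$ alone. By \eqref{foc}, if $I_1=e^{u/r}I_2>0$, then $x_i=rVI_i$ is an equilibrium.

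Let $\pi(u)$ denote $\pi_N$ at these impacts. Symmetry and homogeneity give $\partial_j\pi_N=-\pi'(u)/(n-1)$ for $j\ne1$, and $\pi'(0)=0$. So $(u,t)=(0,0)$ solves the equilibrium equation and reproduces the symmetric equilibrium of the fair lottery. At $u=0$, \eqref{phi} gives
$$\partial_1\pi_{\{1,j\}}=\partial_j\pi_{\{1,j\}}=\frac1n\Big(1-\frac2n\Big)\Big(\phi'\big(\tfrac2n\big)-\phi'\big(\tfrac1n\big)\Big)=:d>0.$$
The derivative of $I_1-e^{u/r}I_2$ in $t$ at $(0,0)$ is thus $(n-1)d+d>0$. By the implicit function theorem, there is a smooth function $t(u)$ with $t(0)=0$ that yields an equilibrium for every small $|u|$. Its total effort is $rV$ times
$$\Phi(u)+\frac{n}{n-1}\,\delta\,\pi'(u)+t(u)\sum_{j\ne1}(\partial_1-\partial_j)\pi_{\{1,j\}},$$
where $\Phi$ is $\sum_i\partial_iP_i$ under the fair lottery. That sum is a symmetric, scale-invariant function of the impacts, so $\Phi'(0)=0$. The last term is $O(u^2)$, because both of its factors vanish at $u=0$. The derivative of total effort at $u=0$ therefore has the sign of $\pi''(0)$.

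By the representation preceding \eqref{score},
$$\pi_N=\E\Big[\sum_ip_i\prod_{j\ne i}\big(1-e^{-(k-1)p_j\tau}\big)\Big].$$
This expression is symmetric in $p$. Its second derivative in a single $p_i$ is negative, and its mixed second derivatives are positive. At equal shares, its gradient is thus normal to the simplex and its Hessian is negative definite along the simplex. Hence $\pi''(0)<0$, and every sufficiently small $u<0$ strictly raises total effort.
\end{proof}

\end{document}
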